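# A Short Proof of the Intrinsic-Dimension Rates for Wasserstein Autoencoders

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chakraborty and Bartlett (2024) bounded the expected risk of Wasserstein autoencoders (WAEs) at a rate governed by the Minkowski dimension of the data. We give a short proof of their theorem, based on two observations. First, an encoder can store its input in the low-order digits of the latent code, so the true generator never has to be approximated. Second, the empirical objective is at least the risk on average, so one swapping argument treats both latent penalties and both estimators. Beyond elementary facts, the proof uses only McDiarmid's inequality and Warren's bound on sign patterns. It also gives more than the original statement: the rate does not depend on the smoothness of the generator, and a generator with $O(\log n)$ weights suffices.

## 1 Introduction

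A Wasserstein autoencoder (Tolstikhin et al., 2018) fits an encoder and a generator by minimizing a reconstruction cost plus a penalty on the distribution of the codes. Statistical studies of this method include Chakrabarty and Das (2021) and Chakrabarty et al. (2023). Chakraborty and Bartlett (2024), cited below as CB, showed that suitably sized ReLU networks attain a rate whose exponent is free of the ambient dimension.

The argument of CB, which is the only proof of their theorem that we know, has many parts. It approximates both a true encoder and a true generator, using partitions of unity and approximate multiplication. It then bounds three empirical processes separately. The reconstruction cost is handled by chaining, the Wasserstein penalty by chaining with the Kolmogorov–Tikhomirov entropy bound, and the kernel penalty by a Rademacher estimate based on the Hanson–Wright inequality.

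This paper replaces that argument with four short lemmas. Its contributions are the following.

- We prove all four parts of CB's main theorem at once, under its hypotheses and within its stated network sizes.
- We remove the true generator from the proof. Its place is taken by a digit shift, which has nothing to do with the data distribution.
- We replace the three empirical process bounds by one union bound, applied to the whole objective.
- We obtain an exponent that is at least as good, and one fewer logarithmic factor.

## 2 A Proof of Concept

Suppose that the point $x=(0.3141,\,0.2718)$ should receive the code $0.5772$. Give it the code
$$0.\,57\;31\;27$$
instead. The code moves by less than $0.01$, so the latent penalty hardly changes. Deleting its first two digits gives $0.3127$, and deleting two more gives $0.27$. This recovers both coordinates of $x$ to within $0.01$. With blocks of about $\log_2 n$ binary digits, the errors become $1/n$ and the cost is $O(\log n)$ weights.

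## 3 Background

### 3.1 Notation and Preliminary Concepts

The data space is $\mathcal X=[0,1]^d$ and the latent space is $\mathcal Z=[0,1]^\ell$. They carry probability measures $\mu$ and $\nu$. We write $\|\cdot\|$ for the Euclidean norm, $E_\sharp\mu$ for a push-forward, and $\sigma(t)=t\vee0$. The constant $C$, and the constants in $\lesssim$ and $O(\cdot)$, do not depend on the sample sizes, the network sizes or the optimization error.

**Definition 1 (Networks).** A ReLU network of depth $L$ is a map $A_L\circ\sigma\circ\cdots\circ\sigma\circ A_1$ with each $A_i$ affine. Its weights are the nonzero matrix and bias entries. As in CB, their magnitudes are unrestricted. The class $\mathcal{RN}(L,W)$ consists of the networks with depth at most $L$ and at most $W$ weights.

**Definition 2 (Hölder maps).** A map $f$ on a cube is $\alpha$-Hölder if its partial derivatives of order at most $\lfloor\alpha\rfloor$ are bounded, and each one $g$ of order $\lfloor\alpha\rfloor$ satisfies $\|g(x)-g(y)\|\lesssim\|x-y\|^{\alpha-\lfloor\alpha\rfloor}$.

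Let $P_a$ be the Taylor polynomial of such a map at $a$, of degree $\lceil\alpha\rceil-1$. Its coefficients are bounded uniformly in $a$, and Taylor's theorem gives
$$\|f(x)-P_a(x)\|\lesssim\|x-a\|^\alpha. \tag{1}$$

**Definition 3 (Dissimilarities).** The Wasserstein-1 distance, and the squared maximum mean discrepancy of a reproducing kernel $K$ (Gretton et al., 2012), are
$$\mathscr W_1(P,Q)=\sup_{\|f\|_{\rm Lip}\le1}\int f\,d(P-Q),\qquad \mathrm{MMD}^2(P,Q)=\iint K\,d(P-Q)\,d(P-Q).$$

### 3.2 Wasserstein Autoencoders

Fix $\lambda>0$, a loss $c$, and $\mathrm{diss}\in\{\mathscr W_1,\mathrm{MMD}^2\}$. Let $\Theta$ be the set of pairs $\theta=(G,E)$, where $G:\mathcal Z\to\mathcal X$ lies in $\mathcal{RN}(L_g,W_g)$ and $E:\mathcal X\to\mathcal Z$ lies in $\mathcal{RN}(L_e,W_e)$. The risk is
$$V(\theta)=\int c\big(x,G(E(x))\big)\,d\mu(x)+\lambda\,\mathrm{diss}(E_\sharp\mu,\nu).$$

The sample $S$ consists of independent points $X_1,\dots,X_n\sim\mu$ and $Z_1,\dots,Z_m\sim\nu$. The empirical objective $\hat V_S(\theta)$ is the value of
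$$\Phi=\frac1n\sum_{i=1}^n c(x_i,y_i)+\lambda D(u,z)$$
at $x_i=X_i$, $u_i=E(X_i)$, $y_i=G(E(X_i))$ and $z_j=Z_j$. For the Wasserstein penalty, $D=\mathscr W_1\big(\frac1n\sum_i\delta_{u_i},\frac1m\sum_j\delta_{z_j}\big)$. For the kernel penalty,
$$D=\frac{\sum_{i\ne i'}K(u_i,u_{i'})}{n(n-1)}+\frac{\sum_{j\ne j'}K(z_j,z_{j'})}{m(m-1)}-\frac{2\sum_{i,j}K(u_i,z_j)}{nm}.$$

This is the *two-sample* objective. The *one-sample* objective has no $Z_j$: each average over the $z_j$ is replaced by the corresponding integral against $\nu$ or $\nu\otimes\nu$. In either case, the estimator is any measurable $\hat\theta\in\Theta$ with
$$\hat V_S(\hat\theta)\le\inf_\Theta\hat V_S+\Delta,$$
where $\Delta\ge0$ is a fixed bound on the optimization error. Throughout, $n\ge3$, and $m\ge n$ in the two-sample case. Suprema over $\Theta$ are measurable, because $\Theta$ is separable in the uniform norm and the objectives are continuous in that norm.

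## 4 Intrinsic Dimension of the Data

**Definition 4 (Upper Minkowski dimension).** Let $\mathcal N(h)$ be the least number of $\ell_\infty$-balls of radius $h$ that cover $\operatorname{supp}\mu$. Then $d_\mu=\limsup_{h\downarrow0}\log\mathcal N(h)/\log(1/h)$.

Fix $s>d_\mu$, and consider the grid of cubes $h(\mathbf i+[0,1)^d)$ with $\mathbf i\in\mathbb Z^d$. A ball of radius $h$ meets at most $3^d$ of them. Hence the support meets at most $C_\mu h^{-s}$ cubes when $h\le1$, for some constant $C_\mu$, and it meets one cube when $h>1$. So for every real $N\ge1$,
$$\text{at most $N$ grid cubes of side } h=(C_\mu/N)^{1/s}\text{ meet }\operatorname{supp}\mu. \tag{2}$$

## 5 Theoretical Analyses

### 5.1 Assumptions and Error Decomposition

The hypotheses are those of CB.

**A1.** (i) There is an $\alpha_e$-Hölder map $\tilde E:\mathcal X\to\mathcal Z$ with $\tilde E_\sharp\mu=\nu$. (ii) There is an $\alpha_g$-Hölder map $\tilde G:\mathcal Z\to\mathcal X$ with $\tilde G\circ\tilde E=\mathrm{id}$, $\mu$-almost everywhere.

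**A2.** The kernel $K$ is bounded and Lipschitz on $\mathcal Z\times\mathcal Z$.

**A3.** The loss $c$ is bounded and Lipschitz on $\mathcal X\times\mathcal X$.

A loss is understood to be nonnegative with $c(x,x)=0$. CB use the latter convention in their Proposition 6(c), and the example $c\equiv1$ shows that it is needed.

Define
$$\bar V(\theta)=\mathbb E\hat V_S(\theta),\qquad \operatorname{err}(\theta)=\int\Big(\|E(x)-\tilde E(x)\|+\|G(E(x))-x\|\Big)\,d\mu(x).$$
Let $r_n=n^{-1/(\ell\vee2)}\log n$ for $\mathscr W_1$, and $r_n=0$ for $\mathrm{MMD}^2$. The next lemma is the only one whose proof depends on the choice of penalty.

**Lemma 5.** *Assume A1(i), A2 and A3. For both penalties and both objectives:*

1. *$\Phi$ is $O(1/n)$-Lipschitz in each $x_i$, $u_i$ and $y_i$, and $O(1/m)$-Lipschitz in each $z_j$;*
2. *$V(\theta)\le\bar V(\theta)$ for all $\theta\in\Theta$;*
3. *$\bar V(\theta)\lesssim\operatorname{err}(\theta)+r_n$ for all $\theta\in\Theta$.*

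For any fixed $\theta$, part 2 and the definition of $\hat\theta$ give
$$V(\hat\theta)\le\bar V(\hat\theta)\le\hat V_S(\theta)+\Delta+\sup_\Theta(\bar V-\hat V_S).$$
Taking expectations and using part 3, we obtain the oracle inequality
$$\mathbb EV(\hat\theta)\le\Delta+C\Big(\inf_\Theta\operatorname{err}+r_n\Big)+\mathbb E\sup_\Theta(\bar V-\hat V_S). \tag{3}$$

### 5.2 Main Result

The statement to be proved is the following. Its four cases are parts (a)–(d) of CB's Theorem 8, whose condition on $m$ implies $m\ge n$.

**Theorem 6 (Chakraborty and Bartlett).** *Assume A1–A3, let $s>d_\mu$, and put*
$$\rho=2+\max\Big\{\frac{\ell}{\alpha_g},\ \frac{s}{\alpha_e(\alpha_g\wedge1)}\Big\}.$$
*There are $\beta$ and $n_0$ such that, for $n\ge n_0$, one can choose*
$$L_e,L_g\le\beta\log n,\qquad W_e\le\beta n^{\frac{s}{2\alpha_e+s}}\log n,\qquad W_g\le\beta n^{\frac{\ell}{\alpha_e(\alpha_g\wedge1)+\ell}}\log n$$
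*so that the one-sample and two-sample estimators both satisfy*
$$\mathbb EV(\hat\theta)\lesssim\Delta+\begin{cases}n^{-1/(\rho\vee\ell)}\log^2n&\text{for }\mathscr W_1,\\ n^{-1/\rho}\log^2n&\text{for }\mathrm{MMD}^2.\end{cases}$$

We prove it in a stronger form.

**Theorem 7.** *Assume A1(i), A2 and A3, and let $s>d_\mu$. There is $\beta_0=\beta_0(d,\ell,\alpha_e)$ such that, whenever $L_e,L_g,W_e,W_g\ge\beta_0\log n$, both estimators satisfy*
$$\mathbb EV(\hat\theta)\le\Delta+C\left(W_e^{-\alpha_e/s}+\sqrt{\frac{(W_e+W_g)(L_e+L_g)\log n}{n}}+r_n\right). \tag{4}$$
*In particular, put $\rho_0=2+s/\alpha_e$ and take*
$$L_e=L_g=W_g=\lceil\beta_0\log n\rceil,\qquad W_e=\big\lceil\beta_0\big(n^{\frac{s}{2\alpha_e+s}}\vee\log n\big)\big\rceil. \tag{5}$$
*Then $\mathbb EV(\hat\theta)\le\Delta+Cn^{-1/(\rho_0\vee\ell)}\log n$ for $\mathscr W_1$, and $\mathbb EV(\hat\theta)\le\Delta+Cn^{-1/\rho_0}\log n$ for $\mathrm{MMD}^2$.*

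Since $\rho_0\le\rho$, Theorem 6 follows with $\beta=\beta_0+1$ and $n_0=3$.

**Remark 8 (Number of weights).** The accuracies chosen in CB's proof lead to
$$W_e\asymp n^{\frac{s}{2\alpha_e(\alpha_g\wedge1)+s}}\log n,\qquad W_g\asymp n^{\frac{\ell}{2\alpha_g+\ell}}\log n.$$
The first exceeds the size in their statement when $\alpha_g<1$. The second does so when $\alpha_e(\alpha_g\wedge1)>2\alpha_g$. The choice (5) respects the stated sizes in every case. The classes used in CB's proof are covered too: substituting their sizes into (4), with depths of order $\log n$, again gives the rates of Theorem 6.

**Remark 9 (Output range).** One may instead allow all networks whose outputs are bounded by a constant $R\ge1$, with A2 and A3 read on the larger cubes. The only change is that Lemma 11 uses $O(Rn)$ thresholds in place of $n$.

### 5.3 Related Work

The individual devices used here are known, and the contribution lies in applying them to the WAE objective.

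Bit extraction by networks, and the layer-by-layer count in Lemma 11, are due to Bartlett et al. (1998), with refinements by Bartlett et al. (2019). Multiplication through binary digits with step and ReLU units appears in Liang and Srikant (2017). Local Taylor approximation by networks follows Yarotsky (2017), and the restriction to occupied cubes follows Nakada and Imaizumi (2020). Looking up the coefficients before evaluating one polynomial is as in Lu et al. (2021). Nagler and Langer (2026) give finer approximation results, which we do not need.

Packing several coordinates into one number underlies the networks of Schmidt-Hieber (2021). Our generator is a digit-shift version of the space-filling generator of Bailey and Telgarsky (2018). Chu et al. (2017) observed that CycleGAN hides its input in a small perturbation of its output. Arora et al. (2017) showed that encoder–decoder GAN objectives can be nearly optimized with uninformative codes.

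Swapping points between two samples goes back to Vapnik and Chervonenkis (1971). Maurer and Pontil (2019) treat nonlinear statistics under a condition on second differences, and Ni and Huo (2024) treat kernel two-sample statistics. First differences suffice for us because we discretize at a single scale. The dyadic estimate in Lemma 5 is classical (Dudley, 1969; see also Weed and Bach, 2019). The division into misspecification and generalization errors is retained from CB.

### 5.4 Proof Overview

Two terms of (3) remain to be bounded. For $\inf\operatorname{err}$, we approximate $\tilde E$ by a piecewise polynomial and append the digits of $x$, as in Section 2. For the supremum, we round the network outputs on a double sample, count the outcomes, and apply McDiarmid's inequality to random swaps.

Centering at $\bar V$ rather than $V$ is what makes the second step short. The bias of the empirical Wasserstein distance has the favorable sign at $\hat\theta$, so it has to be estimated only for the single measure $\nu$. No class of test functions is ever covered. The appendix gives the full proofs.

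### 5.5 Implications

**Encoding and decoding.** Both terms of $V$ are nonnegative. The expected reconstruction error and the expected latent discrepancy therefore each obey the bounds of Theorem 7, up to a constant factor.

**Data generation.** Let $\nu$ be uniform. The digits of a latent point are then independent and uniform. Hence the generators built in Lemma 10, with steep enough ramps, push $\nu$ to within $O(1/n)$ of the uniform law on $\mathcal X$ in $\mathscr W_1$, whatever $\mu$ is. Yet the risk of these pairs tends to zero under (5). Small risk alone therefore does not imply that $G_\sharp\nu$ is close to $\mu$. This is consistent with CB, whose generation guarantees assume more, such as equicontinuity of the generators.

## 6 Discussion and Conclusion

The WAE rates follow from a Taylor approximation of the encoder, a digit shift, and one union bound. The comparison networks in the proof have large weights, which the classes of CB permit. They serve only to bound an infimum, and the theorem applies to every approximate minimizer over the full classes. If the generator were constrained to have a bounded Lipschitz constant, the digit shift would be unavailable, and we make no claim about that different problem.

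# Appendix

## A Proof of the Main Result

### A.1 Misspecification Error

**Lemma 10.** *There is $\beta_0=\beta_0(d,\ell,\alpha_e)$ such that, if $L_e,L_g,W_e,W_g\ge\beta_0\log n$, then $\inf_\Theta\operatorname{err}\lesssim W_e^{-\alpha_e/s}+1/n$.*

### A.2 Bounding the Generalization Gap

**Lemma 11.** *Fix $x_1,\dots,x_{2n}\in\mathcal X$ and $p\in\{d,\ell\}$. As $f:\mathcal X\to[0,1]^p$ ranges over $\mathcal{RN}(L,W)$, the array $(\lfloor nf_j(x_i)\rfloor)_{i,j}$ takes at most $\exp\big(CWL\log(nWL)\big)$ values.*

**Lemma 12.** *With $W=W_e+W_g$ and $L=L_e+L_g$,*
$$\mathbb E\sup_\Theta(\bar V-\hat V_S)\lesssim\sqrt{\frac{WL\log n}{n}}.$$

### A.3 Proof of Theorem 7

Substituting Lemmas 10 and 12 into (3) gives (4), since the square root absorbs the term $1/n$. Under (5), we have $W_e\asymp W_e+W_g\asymp n^{1-2/\rho_0}$ and $L_e+L_g\asymp\log n$. The first two terms in the bracket of (4) are then $O(n^{-1/\rho_0})$ and $O(n^{-1/\rho_0}\log n)$. Finally, $r_n=0$ for $\mathrm{MMD}^2$, and $r_n\le n^{-1/(\rho_0\vee\ell)}\log n$ for $\mathscr W_1$ because $\rho_0>2$. ∎

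## B Detailed Proofs

### B.1 Proof of Lemma 5

*Part 1.* For the reconstruction term, use A3. For $\mathscr W_1$, moving one of $n$ points by a distance $t$ changes the average of any 1-Lipschitz function by at most $t/n$, and likewise for $m$ points. For $\mathrm{MMD}^2$, the terms containing $u_i$ have total absolute coefficient $4/n$, and those containing $z_j$ have total $4/m$. Now use A2.

*Part 2.* For fixed $\theta$, the reconstruction term and the kernel statistic are unbiased. The empirical $\mathscr W_1$ is a supremum of unbiased estimates of $\int f\,d(E_\sharp\mu-\nu)$, and $\mathbb E\sup\ge\sup\mathbb E$.

*Part 3.* Replace each $(u_i,y_i)$ by $(\tilde E(X_i),X_i)$. By part 1, this changes $\mathbb E\Phi$ by $O(\operatorname{err}(\theta))$. The reconstruction term now vanishes, and the $u_i$ are independent with law $\nu$. For $\mathrm{MMD}^2$, it follows that $\mathbb ED=0$.

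For $\mathscr W_1$, the triangle inequality reduces the claim to $\mathbb E\mathscr W_1(\hat\nu,\nu)\lesssim r_n$, where $\hat\nu$ is the empirical law of at least $n$ independent draws from $\nu$. Let $\mathcal D_j$ be the partition of $\mathcal Z$ into $2^{j\ell}$ dyadic cubes. For a 1-Lipschitz $f$, let $f_j$ take on each of these cubes the value of $f$ at its center. Then $f_0$ is constant and $|f-f_j|\lesssim2^{-j}$. Writing $f=f_0+\sum_{j=1}^J(f_j-f_{j-1})+(f-f_J)$ gives
$$\mathscr W_1(\hat\nu,\nu)\lesssim2^{-J}+\sum_{j=1}^J2^{-j}\sum_{Q\in\mathcal D_j}|\hat\nu(Q)-\nu(Q)|.$$
The inner sum has mean at most $\sum_Q\sqrt{\nu(Q)/n}\le\sqrt{2^{j\ell}/n}$. Choose $2^J\asymp n^{1/(\ell\vee2)}$. There are then $O(\log n)$ terms, each with mean $O(n^{-1/(\ell\vee2)})$. ∎

### B.2 Proof of Lemma 10

Until Step 4, hidden units may also use the step activation $H(t)=\mathbf 1\{t\ge0\}$. All constants in the size bounds depend only on $d$, $\ell$ and $\alpha_e$.

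Call a map *cheap* if such a network computes it with bounded width and depth $O(\log n)$, hence with $O(\log n)$ weights. The identity $t=\sigma(t)-\sigma(-t)$ carries a value through a layer. So boundedly many cheap maps can be composed, run side by side or combined affinely, and the result is cheap. Clipping to $[0,1]$, given by $\sigma(t)-\sigma(t-1)$, is cheap.

**Step 1: Digits.** Let $k=\lceil\log_2n\rceil$ and $B=2^k\ge n$. For $t=t_0\in[0,1]$ and $1\le i\le k$, set
$$b_i=H(t_{i-1}-\tfrac12),\qquad t_i=2t_{i-1}-b_i,\qquad q(t)=\sum_{i=1}^k2^{-i}b_i,\qquad T(t)=t_k.$$
For $t<1$, we have $q(t)=\lfloor Bt\rfloor/B$, and $T(t)=Bt-\lfloor Bt\rfloor$ deletes the leading base-$B$ digit. Also $q(1)=1-1/B$. In all cases,
$$Bq(t)\in\{0,\dots,B-1\},\qquad q(t)\le t\le q(t)+1/B.$$

The recursion shows that $q$ and $T$ are cheap. So is the exact product $(t,y)\mapsto q(t)y$ on $[0,1]\times[-A,A]$, for any $A$. Indeed, it is obtained by accumulating the terms $2^{-i}b_iy$ along the recursion, and
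$$b_iy=\sigma(y+2Ab_i-A)-Ab_i.$$

**Step 2: Approximating $\tilde E$.** Given $N\ge1$, take the at most $N$ cubes in (2). On each cube $Q$, choose a point of $Q\cap\operatorname{supp}\mu$, and let $P_Q$ be the Taylor polynomial of $\tilde E$ there. Let $a_Q$ be its vector of coefficients in the monomial basis. These coefficients are bounded by a constant $A$.

For $Q=\prod_j[v_j,v_j+h)$,
$$\mathbf 1_Q(x)=H\Big(\sum_{j=1}^d\big[H(x_j-v_j)-H(x_j-v_j-h)\big]-d\Big).$$
Thus the lookup $x\mapsto\big(x,\sum_Q\mathbf 1_Q(x)a_Q\big)$ needs bounded depth and $O(N)$ weights.

From its output, a cheap map computes $P_Q(q(x_1),\dots,q(x_d))$ exactly for $x\in Q$. It multiplies each coefficient by one factor $q(x_j)$ at a time, which keeps all values in $[-A,A]$, and then adds the monomials. Clip the result to $\mathcal Z$ and call it $U(x)$. The polynomials $P_Q$ are uniformly Lipschitz on $\mathcal X$, so (1) gives
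$$\|U(x)-\tilde E(x)\|\lesssim h^{\alpha_e}+1/B\lesssim N^{-\alpha_e/s}+1/n\qquad(x\in\operatorname{supp}\mu).$$

**Step 3: Storing $x$ in the code.** Let $E_i=U_i$ for $i\ge2$, and define
$$E_1(x)=q(U_1(x))+\sum_{j=1}^dB^{-j}q(x_j),\qquad G(z)=\big(T(z_1),T^2(z_1),\dots,T^d(z_1)\big),$$
where $T^j$ is the $j$-th iterate. The number $E_1(x)\in[0,1)$ has base-$B$ digits
$$Bq(U_1(x)),\ Bq(x_1),\ \dots,\ Bq(x_d).$$
Hence $E_1(x)$ has the same value of $q$ as $U_1(x)$, and $T^j(E_1(x))$ has the same value of $q$ as $x_j$. Numbers with the same value of $q$ differ by at most $1/B$. Therefore
$$\operatorname{err}(G,E)\lesssim N^{-\alpha_e/s}+1/n.$$
The map $G$ is cheap, and $E$ has depth $O(\log n)$ and $O(N+\log n)$ weights.

**Step 4: Removing the step units.** Replace each $H(t)$ by $\sigma(Mt+1)-\sigma(Mt)$, and clip the outputs to their cubes. This gives ReLU networks $G^M$ and $E^M$, whose depths and numbers of weights are larger by at most a constant factor.

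For each fixed $t$, including $t=0$, the replacement equals $H(t)$ once $M$ is large. By induction over the layers, for each fixed $x$ we have $E^M(x)=E(x)$ and $G^M(E^M(x))=G(E(x))$ once $M$ is large. Bounded convergence gives $\operatorname{err}(G^M,E^M)\to\operatorname{err}(G,E)$ as $M\to\infty$.

Finally, take $N=W_e/\beta_0\ge\log n$. If $\beta_0=\beta_0(d,\ell,\alpha_e)$ is large enough, then $(G^M,E^M)\in\Theta$ for every $M$. ∎

### B.3 Proof of Lemma 11

Delete hidden units with no outgoing weight, and pad with zero units, so that each hidden layer has $W$ units. There are then $O(LW^2)$ parameter positions. So the depth and the positions of the weights can be chosen in at most $L(CLW^2)^W$ ways. Fix one choice, and regard the weights as a variable $w\in\mathbb R^W$.

Suppose we have specified which units in the first $r-1$ layers receive a positive input at each $x_i$. For all $w$ consistent with this specification, the inputs to layer $r$ at the $x_i$ are fixed polynomials in $w$ of degree at most $r$.

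In a hidden layer, we next specify which of these $2nW$ polynomials are positive. In the output layer, we do the same for the $2n^2p$ polynomials $t-nf_j(x_i)$ with $t\in\{1,\dots,n\}$. This determines the array.

By Lemma 13, each layer offers at most $(Cn^2WL)^W$ possibilities. The number of arrays is therefore at most $L(CLW^2)^W(Cn^2WL)^{WL}$. ∎

### B.4 Proof of Lemma 12

Since $\Phi$ is bounded, we may assume $WL\le n$. Let $S'$ be an independent copy of $S$. Let $\xi$ consist of independent uniform signs, one for each entry of $S$. Form $S^\xi$ by taking an entry from $S$ where the sign is $+1$, and from $S'$ otherwise. Put
$$F_\theta(\xi)=\hat V_{S^{-\xi}}(\theta)-\hat V_{S^\xi}(\theta).$$
The pair $(S^\xi,S^{-\xi})$ has the same law as $(S,S')$. By Jensen's inequality,
$$\mathbb E\sup_\Theta(\bar V-\hat V_S)\le\mathbb E\sup_\Theta(\hat V_{S'}-\hat V_S)=\mathbb E\sup_{\theta\in\Theta}F_\theta(\xi).$$

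Condition on $S$ and $S'$. The function $F_\theta$ is odd in $\xi$, so it has mean zero. By part 1 of Lemma 5, flipping a sign changes it by $O(1/n)$ for a data point and by $O(1/m)$ for a latent point. Since $m\ge n$, the squares of these bounds sum to $O(1/n)$. Lemma 14 gives
$$\mathbb P_\xi(F_\theta>t)\le e^{-nt^2/C}\qquad(t>0).$$

Group together the pairs $\theta$ for which $\lfloor nE\rfloor$ and $\lfloor n\,G\circ E\rfloor$ agree, coordinatewise, at all $2n$ data points of $S$ and $S'$. Both $E$ and $G\circ E$ lie in $\mathcal{RN}(L,2W)$, where the two networks are joined using $t=\sigma(t)-\sigma(-t)$. By Lemma 11, the number $J$ of groups satisfies $\log(2J)\lesssim WL\log n$.

Within a group, the values $F_\theta(\xi)$ differ by $O(1/n)$ for every $\xi$, again by part 1 of Lemma 5. A union bound over one representative from each group yields
$$\mathbb E_\xi\sup_\theta F_\theta\le\frac Cn+\int_0^\infty\min\{1,Je^{-nt^2/C}\}\,dt\lesssim\sqrt{\frac{\log(2J)}n}\lesssim\sqrt{\frac{WL\log n}{n}}.$$
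Averaging over $S$ and $S'$ completes the proof. ∎

## C Supporting Results from the Literature

**Lemma 13** (Warren, 1968; Anthony and Bartlett, 1999, Theorem 8.3). *Let $p_1,\dots,p_M$ be real polynomials in $W\ge1$ variables, of degree at most $r$, where $r\ge1$. The vector $(\mathbf 1\{p_i(w)>0\})_{i\le M}$ takes at most $(4eMr)^W$ values as $w$ ranges over $\mathbb R^W$.*

The cited theorem gives the smaller bound $2(2eMr/W)^W$ for $M\ge W$. For $M<W$, the trivial bound $2^M$ suffices.

**Lemma 14** (McDiarmid, 1989). *Let $F$ be a function of finitely many independent random variables that changes by at most $c_i$ when only the $i$-th variable changes. Then $\mathbb P(F-\mathbb EF>t)\le\exp\big(-2t^2/\sum_ic_i^2\big)$ for all $t>0$.*
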